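\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,algorithm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Hel}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
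\DeclareMathOperator{\ecc}{ecc}

\title{Extrapolating the Halfspace Depth under Heterogeneous Tails:\\ A Sharp Threshold and the Exact Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample halfspace depth vanishes outside the convex hull of the data. The known guarantees for extending it further require one tail index common to all directions. We remove this restriction and determine how far extrapolation can then go. Suppose that the extreme value indices vary along unknown axes, and let $\Delta$ be the largest minus the smallest. We construct an affine equivariant estimator of the extreme depth regions and prove a finite-sample bound for it, with no smoothness or identifiability condition. If the regions approach their limit shape at polynomial rate $\beta$, a version without tuning parameter is consistent down to depth $n^{-b}$ for every $b<\max\{1,(1+\beta/\Delta)/(1+2\beta)\}$. For every smooth heavy-tailed limit, no estimator attains a larger exponent. Extrapolation by a power of $n$ is thus possible exactly when $\Delta<1/2$. For a smooth law with $\Delta>1/2$, every estimator already fails at depth $1/n$ for almost every orientation of the law, even if the law is known up to a rotation. This obstruction disappears when the axes are known. In that case we prove that marginal standardization extends the halfspace depth as far as the margins can be extended, short-tailed ones included, provided that the copula has joint extremes in every orthant. These results answer a question raised by Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin.
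\end{abstract}

\tableofcontents

\section{Introduction}

The halfspace depth of Tukey \cite{Tukey} gives a point $x\in\R^d$ the smallest probability of a halfspace containing it. The points of depth at least $1/\tau$ form a convex set $Q_\tau$, a multivariate counterpart of the interval between the lower and upper $\tau$-year return levels. In risk assessment and anomaly detection one needs $Q_\tau$ for return periods $\tau$ far above the sample size $n$, where the sample depth carries no information. Extreme value theory (EVT) was brought to bear on this problem in \cite{ELL,HE}. Under multivariate regular variation the large regions are nearly dilates of one another, so an intermediate sample region can simply be enlarged.

Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin \cite{CFMS} single out the main weakness of this theory: it forces all components to have the same tail index. Environmental variables typically have different indices, and some are bounded. They ask whether guarantees for the halfspace depth can be obtained in that setting, for instance by standardizing the margins, and leave the question open. Their own solution is a new notion, the polar depth, which gives up affine invariance and can be extrapolated after standardization. This raises a second question. Is it necessary to give up affine invariance when the tails are heterogeneous?

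In this paper we answer both questions. The second answer depends on the spread $\Delta$ of the extreme value indices, for a simple reason. The region $Q_\tau$ has aspect ratio of order $\tau^\Delta$. The $k$ most extreme observations locate the tips of $Q_{n/k}$ to within $k^{-1/2}$ times its thickness. Multiplying the return period by $T$ magnifies this relative error by $T^\Delta$. Leaving the sample requires $T>k$, so the error $T^\Delta/\sqrt k$ can be small only if
\[
\Delta<1/2 .
\]
We prove that this rate is both attainable and unavoidable. If the regions approach their limit shape at rate $\tau^{-\beta}$, the return periods that can be reached are, on the scale of powers of $n$, those below $n^{b^*}$, where
\begin{equation}\label{eq:bstar}
b^*=\max\Big\{1,\ \frac{1+\beta/\Delta}{1+2\beta}\Big\}\qquad(b^*=\infty\text{ if }\Delta=0).
\end{equation}
For example, take two hidden components with Pareto exponents $2$ and $4$, and $\beta=1/2$. Then the horizon is $n^{3/2}$. With exponents $1$ and $3$, nothing beyond the sample can be reached. With known axes, every power of $n$ can be reached in both cases.

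The estimator looks for the affine map that best sends each intermediate sample region onto the region of twice its return period, and iterates that map. The true map need not be identifiable and the regions need not be smooth. We deal with both difficulties through a rigidity lemma: an affine map that nearly preserves the limiting regions is within a proportional distance of a map that preserves them exactly.

The paper is organized as follows. Section~\ref{sec:background} sets out the framework and reviews earlier work. Section~\ref{sec:upper} identifies the possible limit shapes of depth regions, defines the estimator and bounds its error. Section~\ref{sec:lower} contains the lower bounds and the exact horizon \eqref{eq:bstar}. Section~\ref{sec:standard} treats marginal standardization with arbitrary margins, and Section~\ref{sec:conclusion} states what remains open. All proofs are in the Appendix.

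\section{Background and Preliminaries}\label{sec:background}

Throughout, $X,X_1,\dots,X_n$ are i.i.d.\ with law $P$ on $\R^d$, $d\ge2$, and $P_n$ is the empirical measure. We write $\|\cdot\|$ for the Euclidean and operator norms, $\ball$ for the closed unit ball, $g_\#P$ for the law of $gX$, and $s^E=\exp(E\log s)$. Halfspaces are closed unless stated otherwise. A convex body is a compact convex set with nonempty interior. The group of invertible affine maps is $\Aff$, and $\Diag$ is the subgroup of maps with positive diagonal linear part. Both are viewed as groups of matrices of size $d+1$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Depth Regions}

The halfspace depth and its regions are
\[
D(x;P)=\inf\{P(H):H\text{ a halfspace},\ x\in H\},\qquad Q_\tau(P)=\{x:D(x;P)\ge1/\tau\}.
\]
We abbreviate $Q_\tau=Q_\tau(P)$ and $Q_{n,\tau}=Q_\tau(P_n)$. These sets are compact, convex and nondecreasing in $\tau$, and $Q_\tau(g_\#P)=gQ_\tau(P)$ for $g\in\Aff$.

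Since the regions become very elongated, the error in each direction should be compared with the width in that direction. For convex bodies with support functions $h_K,h_L$, put
\[
\rho_0(K,L)=\sup_{u\ne0}\frac{|h_K(u)-h_L(u)|}{h_K(u)+h_K(-u)},\qquad
\rho(K,L)=\log\big(1+2\max\{\rho_0(K,L),\rho_0(L,K)\}\big).
\]
This is the difference body metric \cite{SW}. It satisfies $\rho(gK,gL)=\rho(K,L)$ for $g\in\Aff$; its other basic properties are in Lemma~\ref{lem:metric}. We set $\rho=\infty$ if either set is not a convex body.

\subsection{Multivariate Extremes and Operator Regular Variation}

Tail indices that vary with the direction are described by normalizing $X$ with matrices instead of scalars \cite{MSbook,BE}. To include light and short tails, we let the bulk of the normalized law collapse onto a convex set $K_0$, which need not be a point.

\begin{assumption}[Operator regular variation]\label{as:rv}
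There are maps $a_t\in\Aff$, a matrix $E$, a nonempty compact convex set $K_0$ and a measure $\nu$ on $\R^d\setminus K_0$, finite outside every neighborhood of $K_0$, with $s^EK_0=K_0$ and $\nu(s^E\,\cdot)=s^{-1}\nu$ for $s>0$. The set $K_0\cup\supp\nu$ lies in no hyperplane. As $t\to\infty$, the measures $\nu_t=t\,\PP(a_t^{-1}X\in\cdot)$ satisfy
\begin{enumerate}[label=(\alph*),nosep]
\item $\int\varphi\,d\nu_t\to\int\varphi\,d\nu$ for every bounded continuous $\varphi$ vanishing near $K_0$;
\item $\nu_t(H)\to\infty$ for every open halfspace $H$ meeting $K_0$.
\end{enumerate}
\end{assumption}

When $K_0=\{0\}$, (b) follows from (a). Ordinary regular variation with index $\alpha$ is the case $K_0=\{0\}$, $E=\alpha^{-1}I$, with scalar $a_t$. The assumption allows atoms in the angular measure, asymptotic independence, and laws carried by an orthant.

\begin{example}[Heavy and bounded components]\label{ex:mix}
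Let $E$ be diagonal with nonnegative entries and let $X=R^EZ$, where $R$ is unit Pareto and $Z$ is an independent bounded vector with a density. The coordinates with a zero entry in $E$ are bounded. With $a_t=t^E$ we have $\nu_t=\int_{1/t}^\infty\PP(r^EZ\in\cdot)r^{-2}dr$. So Assumption~\ref{as:rv} holds, and $K_0$ is the convex hull of the projection of $\supp Z$ on $\ker E$. It then holds for every invertible affine image of $X$.
\end{example}

Let $\gamma_1\ge\dots\ge\gamma_d$ be the real parts of the eigenvalues of $E$. These are the extreme value indices of the hidden components, with light and short tails counted as $0$. Put $\Delta=\gamma_1-\gamma_d$. By the Jordan decomposition,
\begin{equation}\label{eq:kappa}
\kappa(s):=\|s^E\|\,\|s^{-E}\|\asymp s^\Delta(1+\log s)^q,\qquad s\ge1,
\end{equation}
for an integer $q\ge0$, and $q=0$ if $E$ is diagonalizable over $\mathbb C$.

\subsection{Extreme Depth and Heterogeneous Tails - Related Works}

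Einmahl, Li and Liu \cite{ELL} prove uniform ratio consistency of an extrapolated halfspace depth, and He and Einmahl \cite{HE} prove consistency of the associated quantile regions. For $d\ge2$ both assume ordinary regular variation, and the estimator of \cite{ELL} is only approximately affine invariant (see Remark~3 there). Extreme regions of elliptical laws, which again have a single index, are estimated in \cite{PIV}. The decay of the population and sample depths is studied in \cite{SKV}. The finite-sample bounds of \cite{CFMS} concern the polar depth.

Distinct indices along \emph{known} axes are classical in the estimation of density level sets \cite{EHK} and of the probability of a given failure set \cite{dHS,DdH}. Section~\ref{sec:standard} borrows the inflation device of \cite{dHS,DdH}. Our contribution there is uniformity over all halfspaces, which is what the depth requires.

Less is known for \emph{unknown} axes. Meerschaert and Scheffler \cite{MS99} estimate the indices and axes from the sample second moment matrix, when variances are infinite. Virta et al.\ \cite{Virta} estimate the indices of independent latent components after a preliminary unmixing step. With a $\sqrt n$-consistent unmixing matrix, their sufficient condition is $\gamma_1<1/2$. Our condition concerns the difference $\gamma_1-\gamma_d$, applies to dependent components, and is necessary as well as sufficient. It has a univariate relative: extrapolating tail probabilities towards an unknown endpoint by the usual estimators requires $\gamma>-1/2$ (see \cite{DdH}). We know of no earlier upper or lower bound for extrapolating depth regions under operator regular variation.

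\section{Affine Equivariant Extrapolation}\label{sec:upper}

\subsection{Tail Properties of Depth Regions}

\begin{definition}[Shape]
A \emph{shape} is a pair $(E,K)$ of a matrix and a convex body such that the bodies $K_s:=s^EK$ are nondecreasing in $s>0$.
\end{definition}

Under Assumption~\ref{as:rv}, define the limiting depth and its unit region by
\begin{equation}\label{eq:w}
w(x)=\inf\{\nu(H):x\in H,\ H\cap K_0=\emptyset\},\qquad K=\{x:w(x)\ge1\},
\end{equation}
where $H$ ranges over halfspaces and $\inf\emptyset=\infty$. The next result shows that this gives a shape, and that shapes are the only continuous limits that depth regions can have.

\begin{proposition}[Limit shapes]\label{prop:shape}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Under Assumption~\ref{as:rv}, the pair $(E,K)$ is a shape, and $\rho(Q_{ts},a_tK_s)\to0$ as $t\to\infty$, locally uniformly in $s>0$.
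\item Let $P$ be any law. Suppose that $\rho(Q_{ts},a_tL_s)\to0$ for all $s>0$, for some $a_t\in\Aff$ and some continuous family of convex bodies $L_s$. Then, after a translation, $L_s=s^EK$ for a shape $(E,K)$.
\end{enumerate}
\end{proposition}

The bodies $K_s$ need not determine $E$. If they are concentric balls, any skew-symmetric matrix can be added to $E$. The same ambiguity is familiar for operator stable laws \cite{HHM}.

\subsection{Statistical Inference in Tail Regions}

By Proposition~\ref{prop:shape}, one affine map approximately doubles the return period of all regions near $Q_t$. Algorithm~\ref{alg:main} fits such a map to the sample regions with return periods between $t$ and $4t$. It can be seen as a set-valued version of the estimator of Pickands \cite{Pickands}. We take $\G=\Aff$ when the axes are unknown and $\G=\Diag$ when they are the coordinate axes.

\begin{algorithm}[h]\caption{Depth Extrapolation by Self-Similarity}\label{alg:main}
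{\bf Input}: the sample, a group $\G\in\{\Aff,\Diag\}$, a real number $1\le k\le n/2$. Set $t=n/k$.
\begin{enumerate}
\item Compute the finitely many sample regions $Q_{n,ts}$, $1\le s\le4$.
\item Let $\widehat A$ minimize over $g\in\G$ the criterion
\[
M_t(g)=\max_{1\le s\le2}\rho\big(gQ_{n,ts},\,Q_{n,2ts}\big).
\]
\end{enumerate}
{\bf Output}: for $\tau=2^mts$, with an integer $m\ge0$ and $1\le s<2$, the region $\widehat Q_\tau=\widehat A^{\,m}Q_{n,ts}$.
\end{algorithm}

A minimizer exists by Lemma~\ref{lem:metric}(c), and our results hold for every choice of it. For $\G=\Aff$, ties can be broken by a fixed rule in the coordinates defined by the first $d+1$ affinely independent observations. The estimator is then exactly affine equivariant.

\subsection{Non-asymptotic Guarantees - Finite Sample Bounds}

Given a shape $(E,K)$ and a map $a\in\G$, the bound involves
\[
B(T)=\sup_{1/2\le s\le T}\rho(Q_{ts},aK_s),\qquad
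\Gamma=e+t\,\PP(X\notin\inte Q_{t/2}),\qquad
\omega(T)=1+\int_1^T\kappa_\G(s)\,\frac{ds}s ,
\]
where $\kappa_\Aff=\kappa$ and $\kappa_\Diag=1$. The first quantity is a bias. Under Assumption~\ref{as:rv} with $a=a_t$, it tends to $0$ for each $T$ as $t\to\infty$. The second enters only through its logarithm. It never exceeds $e+t$, and under Assumption~\ref{as:rv} it stays bounded if $K_0\subset\inte K$. The third is the cost of extrapolating by a factor $T$.

\begin{theorem}[Non-asymptotic bound]\label{thm:upper}
Let $(E,K)$ be a shape, with $E$ diagonal if $\G=\Diag$. There are $c,C>0$, depending only on $(E,K)$, with the following property. Let $P$ be any law, $a\in\G$ and $\delta\in(0,1)$, and suppose that
\[
\eps:=\sqrt{\frac{\log(\Gamma/\delta)}k}+B(8)\le c .
\]
Then, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:upper}
\rho\big(\widehat Q_{tT},Q_{tT}\big)\le C\,\omega(T)\,\eps+B(T).
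\end{equation}
\end{theorem}

With known axes, $\omega(T)=1+\log T$ whatever the indices. With unknown axes and diagonalizable $E$, we have $\omega(T)\asymp1+\log T$ if $\Delta=0$ and $\omega(T)\asymp T^\Delta$ if $\Delta>0$. Exact equivariance therefore costs nothing in rate under ordinary regular variation.

When all tails are heavy and the limit has a density, the bound also controls the relative error of the depth itself, which is the criterion of \cite{ELL}.

\begin{corollary}[Relative error of the depth]\label{cor:ratio}
Let $K$ be given by \eqref{eq:w}, where $K_0=\{0\}$ and $\nu$ has a positive continuous density. There are $c,C>0$, depending only on $(E,\nu)$, such that if $\eta:=\omega(T)\eps+B(2T)\le c$, then on the event of Theorem~\ref{thm:upper},
\begin{equation}\label{eq:sandwich}
Q_{\tau e^{-C\eta}}\subset\widehat Q_\tau\subset Q_{\tau e^{C\eta}},\qquad t\le\tau\le tT .
\end{equation}
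Hence $\widehat D(x)=\sup\{1/\tau:\tau\ge t,\ x\in\widehat Q_\tau\}$ satisfies $|\log(\widehat D(x)/D(x;P))|\le C\eta$ for all $x$ with $2/(tT)\le D(x;P)\le1/t$.
\end{corollary}

The fitted map also recovers the hidden indices, although the margins of $X$ may reveal only the largest one.

\begin{corollary}[Hidden indices]\label{cor:index}
Let $2^{\widehat\gamma_1}\ge\dots\ge2^{\widehat\gamma_d}$ be the moduli of the eigenvalues of the linear part of $\widehat A$. On the event of Theorem~\ref{thm:upper}, $\max_j|\widehat\gamma_j-\gamma_j|$ is bounded by a function of $\eps$ that tends to $0$ with $\eps$. If the $\gamma_j$ are distinct, it is at most $C\eps$.
\end{corollary}

\section{The Limits of Extrapolation}\label{sec:lower}

\subsection{Lower Bounds}

Some smoothness is needed for a lower bound, since a law concentrated on its axes reveals them exactly. Let $\gamma_d>0$. We call $\nu$ a \emph{smooth limit} if $\nu(s^E\,\cdot)=s^{-1}\nu$ and $\nu$ has a positive, locally Lipschitz density on $\R^d\setminus\{0\}$. Its body $K$ is given by \eqref{eq:w} with $K_0=\{0\}$. Smooth limits exist for every such $E$: take $\int_0^\infty\PP(r^EZ\in\cdot)r^{-2}dr$, where $Z$ has a smooth density supported in an annulus and positive on the unit sphere.

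The first result shows that the factor $T^\Delta/\sqrt k$ in \eqref{eq:upper} cannot be improved, even without any bias and with $(E,\nu)$ known.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $\nu$ be a smooth limit with $0<\Delta<1/2$. There are $c,C>0$ such that, for all $1\le k\le cn$ and $T\ge1$, and with $t=n/k$, there exist laws $P_0,P_1$ and rotations $O_0,O_1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Both laws have $\Gamma\le C$. Moreover $Q_\tau(P_i)=O_iK_\tau$ for all $\tau\ge t/2$, and $\rho(Q_\tau(P_i),O_iK_\tau)\le C/\sqrt k$ for $C\le\tau\le t/2$.
\item Every estimator $\widetilde Q$ satisfies
\[
\max_{i=0,1}\ P_i^{\otimes n}\Big(\rho\big(\widetilde Q,Q_{tT}(P_i)\big)\ge c\min\{1,T^\Delta/\sqrt k\}\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} applies to both laws with $a=O_it^E$ and $B\equiv0$. The two bounds match up to constants if $E$ is diagonalizable, and up to a power of $\log T$ otherwise.

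The next result covers every $\Delta>0$. It concerns a single fixed law, and the failure it describes is typical rather than worst-case.

\begin{assumption}[Smoothness]\label{as:smooth}
Assumption~\ref{as:rv} holds with $a_t=t^E$, together with one of the following.
\begin{enumerate}[label=(S\arabic*)]
\item We have $\gamma_d>0$ and $K_0=\{0\}$, and $P$ has a positive density $f$ such that, with $r(x)=\min\{s\ge1:\|s^{-E}x\|\le1\}$,
\[
|\log f(x+r(x)^Ez)-\log f(x)|\le C\|z\|,\qquad x\in\R^d,\ \|z\|\le1/2 .
\]
\item The law $P$ is that of Example~\ref{ex:mix}, and the density of $Z$ has a Lipschitz square root.
\end{enumerate}
\end{assumption}

Every smooth limit arises from a law satisfying (S1), by Lemma~\ref{lem:P0}. Condition (S2) allows bounded components.

\begin{theorem}[Impossibility in almost every orientation]\label{thm:ae}
Let $P$ satisfy Assumption~\ref{as:smooth} with $\Delta>0$. Let $\tau_n\to\infty$ and let $\widetilde Q_n$ be any estimators, possibly built with knowledge of $P$. Suppose that, for all $O$ in a subset of $SO(d)$ of positive Haar measure,
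\[
\rho\big(\widetilde Q_n,Q_{\tau_n}(O_\#P)\big)\to0\quad\text{in probability when sampling from }O_\#P .
\]
Then necessarily
\[
\kappa(\tau_n)=o(\sqrt n)\ \text{ if }\Delta<\tfrac12,\qquad
\tau_n=o(n\log n)\ \text{ if }\Delta=\tfrac12,\qquad
\tau_n=o(n)\ \text{ if }\Delta>\tfrac12 .
\]
In particular, these conditions are necessary for a rotation equivariant estimator to be consistent at $P$ itself.
\end{theorem}

If $K_0\subset\inte K$, the sample region $Q_{n,\tau_n}$ is consistent whenever $\tau_n\to\infty$ and $\tau_n=o(n)$, by Theorem~\ref{thm:upper} with $T=1$. So for $\Delta>1/2$, no method has a longer range than the plain sample depth, except on a null set of orientations. Marginal standardization works by privileging such a null set. Since \eqref{eq:sandwich} with $\eta\to0$ implies consistency in $\rho$, the theorem also rules out that stronger form of consistency.

\subsection{Adaptation and the Exact Horizon}

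We now quantify the bias by a second-order condition in the style of Hall and Welsh \cite{HW}. Given a shape $(E,K)$ and $\beta,C_0>0$, let $\mathcal P_\G$ be the class of laws $P$ such that, for some $a\in\G$,
\begin{equation}\label{eq:hall}
\rho(Q_\tau(P),aK_\tau)\le C_0\,\tau^{-\beta}\qquad\text{for all }\tau\ge C_0 .
\end{equation}
The best choice of $k$ depends on $\beta$. Algorithm~\ref{alg:adapt} avoids this choice, in the spirit of Lepski's method \cite{Lepski}, by selecting a map that fits the longest run of sample regions.

\begin{algorithm}[h]\caption{Depth Extrapolation without Tuning}\label{alg:adapt}
{\bf Input}: the sample and a group $\G\in\{\Aff,\Diag\}$. Set $\bar t=n/\log^4n$.
\begin{enumerate}
\item Form the grid of points $2^{-j}\bar t\ge2$, $j=0,1,\dots$
\item Find the smallest grid point $\widehat t$ for which some $g\in\G$ satisfies $M_t(g)\le\sqrt{t/n}\,\log n$ at all grid points $t\ge\widehat t$. Let $\widehat A$ be such a $g$, or the identity if there is no such grid point.
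\end{enumerate}
{\bf Output}: $\widehat Q_\tau=Q_{n,\tau}$ for $\tau<\bar t$, and $\widehat Q_\tau=\widehat A^{\,m}Q_{n,\bar ts}$ for $\tau=2^m\bar ts$, with $m\ge0$ and $1\le s<2$.
\end{algorithm}

\begin{theorem}[Exact horizon]\label{thm:horizon}
Let $b^*$ be given by \eqref{eq:bstar}.
\begin{enumerate}[label=(\roman*)]
\item Let $(E,K)$ be any shape, $b<b^*$, and $\tau_n\to\infty$ with $\tau_n\le n^b$. Algorithm~\ref{alg:adapt} with $\G=\Aff$ satisfies $\rho(\widehat Q_{\tau_n},Q_{\tau_n})\to0$ in probability, uniformly over $\mathcal P_\Aff$.
\item Let $(E,K)$ come from a smooth limit, let $C_0$ be large enough, and let $b>b^*$. No estimator of $Q_{n^b}$ is consistent uniformly over $\mathcal P_\Aff$.
\item If $E$ is diagonal, then (i) holds with $\Diag$ in place of $\Aff$ for every finite $b$.
\end{enumerate}
\end{theorem}

Whatever the value of $\beta$, we have $b^*>1$ if and only if $\Delta<1/2$.

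\section{Standardized Margins and Short Tails}\label{sec:standard}

Near the endpoint of a bounded component, regions with very different return periods are close in the metric $\rho$. To estimate the depth there with small relative error, one has to work on the standardized scale. We now do so for arbitrary margins.

Assume that each marginal distribution function $F_j$ is continuous, and strictly increasing on $\{0<F_j<1\}$. The depth involves both tails, so we standardize on both sides:
\[
\psi(u)=\frac1{1-u}-\frac1u,\qquad v_j=\psi\circ F_j:\R\to[-\infty,\infty],\qquad V=v(X),
\]
where $v$ applies $v_j$ to the $j$th coordinate. Let $U_j:\R\to\{0<F_j<1\}$ be the inverse of $v_j$.

\begin{assumption}[Joint extremes in every orthant]\label{as:copula}
As $\tau\to\infty$, the measures $\mu_\tau=\tau\,\PP(V/\tau\in\cdot)$ converge to a measure $\mu$, in the sense of Assumption~\ref{as:rv}(a) with $K_0=\{0\}$. The limit is absolutely continuous and gives positive mass to each of the $2^d$ open orthants.
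\end{assumption}

This is a condition on the copula only, and all nonsingular Student copulas satisfy it. Some condition on joint extremes is needed: Gaussian laws with different correlations have the same margins and the same $\mu$, but different depth regions.

Let $R_{ij}$ be the rank of $X_{ij}$ in the $j$th coordinate, and let $\widetilde U_j:\R\to\R$ be any nondecreasing estimator of $U_j$. For $\tau\ge t=n/k$, form the inflated sample
\[
X^{(\tau)}_{ij}=\widetilde U_j\Big(\frac\tau t\,\psi\Big(\frac{R_{ij}}{n+1}\Big)\Big),\qquad i\le n,\ j\le d,
\]
with empirical measure $P_n^{(\tau)}$. We estimate $Q_\tau$ by $\widetilde Q_\tau=Q_t(P_n^{(\tau)})$, the ordinary region of depth $k/n$ of the inflated sample.

\begin{theorem}[Extrapolation as far as the margins allow]\label{thm:standard}
Let Assumption~\ref{as:copula} hold, and let $k\to\infty$ with $k/n\to0$. Let $J_n\subset[t,\infty)$ be intervals, possibly single points, such that for all $j\le d$ and $z\ne0$,
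\begin{equation}\label{eq:margins}
\sup_{\tau\in J_n}\big|\tau^{-1}v_j\big(\widetilde U_j(\tau z)\big)-z\big|\to0\quad\text{in probability}.
\end{equation}
Then for every $\eta>0$, with probability tending to one,
\[
Q_{\tau e^{-\eta}}\subset\widetilde Q_\tau\subset Q_{\tau e^{\eta}}\qquad\text{for all }\tau\in J_n .
\]
\end{theorem}

No second-order condition is imposed on the copula. Condition \eqref{eq:margins} says that each estimated marginal return level has asymptotically the correct return period, and univariate EVT supplies such estimators. For instance, one may invert the estimator of \cite[Theorem~1]{ELL}, under the second-order conditions of that theorem. This gives \eqref{eq:margins} on $J_n=[t,tT]$, with $T/k\to\infty$, provided that each of the $2d$ marginal extreme value indices $\gamma$ satisfies
\[
\log T=o(\sqrt k)\ \text{ if }\gamma>0,\qquad \log^2T=o(\sqrt k)\ \text{ if }\gamma=0,\qquad T^{-\gamma}=o(\sqrt k)\ \text{ if }\gamma<0 .
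\]
The indices may all be different, and of either sign.

\section{Conclusion}\label{sec:conclusion}

The halfspace depth can be extrapolated under heterogeneous tails. With known axes, differences between the indices do not limit the range. With unknown axes, their spread $\Delta$ determines the horizon exponent \eqref{eq:bstar}. For $\Delta<1/2$ one can keep affine equivariance and still go well beyond the data. For $\Delta>1/2$ one cannot, so a commitment to particular coordinates, as in the standardized approach of \cite{CFMS}, is unavoidable for smooth laws.

Three questions remain. At $\Delta=1/2$ we have not decided whether return periods between $n$ and $n\log n$ can be reached. The constants in Theorem~\ref{thm:upper} come from compactness and are not explicit. Finally, when short tails and unknown axes occur together, we control the regions in the metric $\rho$, but not the relative error of the depth.

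\appendix

\section{Proofs and Intermediate Results}

\subsection{Proofs of Results from Section~\ref{sec:upper}}

\subsubsection{Proof of Proposition~\ref{prop:shape}}

\textbf{(i) The limit is a shape.} Homogeneity gives $w(s^Ex)=w(x)/s$, so $K_s=\{w\ge1/s\}$ is nondecreasing. It is an intersection of complements of halfspaces, hence convex. It is bounded, since $\nu(\|y\|\ge R)\to0$ as $R\to\infty$. If $x\notin K_s$, some halfspace $H\ni x$ misses $K_0$ and has $\nu(H)<1/s$. After a slight enlargement,
\begin{equation}\label{eq:witness}
x\in\inte H,\qquad H\cap K_0=\emptyset,\qquad\nu(H)<1/s .
\end{equation}
Thus $K_s$ is closed.

Take $d+1$ affinely independent points of $K_0\cup\supp\nu$, and let $x$ be interior to their simplex. There is $r>0$ such that every halfspace containing $x$ contains the ball of radius $r$ around one of the vertices. If the halfspace misses $K_0$, that vertex is in $\supp\nu$. Hence $w(x)>0$. The increasing union of the convex sets $K_s$ therefore has interior points. So one of them has, and then all of them have.

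\textbf{Convergence.} Fix $s$, and let $L^t=a_t^{-1}Q_{ts}=\{x:\nu_t(H)\ge1/s\text{ for all }H\ni x\}$. By (a), these sets are uniformly bounded for large $t$. By (a) and \eqref{eq:witness}, each $x\notin K_s$ has a neighborhood that misses $L^t$ for large $t$.

Now let $x\in\inte K_{s'}$ with $s'<s$, and suppose that $x\notin L^t$ along a sequence $t\to\infty$. Then there are halfspaces $H_t=\{y:\langle u_t,y-x\rangle\ge0\}$ with $\nu_t(H_t)<1/s$, and we may assume that the unit vectors $u_t$ converge to some $u$. Choose $\eta>0$ with $x+2\eta u\in K_{s'}$, and put
\[
H'=\{y:\langle u,y-x\rangle>\eta\},\qquad H''=\{y:\langle u,y-x\rangle\ge2\eta\}.
\]
The set $H'\setminus H_t$ eventually leaves every ball, so $\limsup\nu_t(H')\le1/s$. By (b), $H'$ misses $K_0$. Then $H''$ misses $K_0$ and meets $K_{s'}$, and (a) gives $\liminf\nu_t(H')\ge\nu(H'')\ge1/s'$. This is a contradiction, so $x\in L^t$ for large $t$.

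Since $K_{s'}\to K_s$ as $s'\uparrow s$, we obtain $L^t\to K_s$ in the Hausdorff distance, and hence in $\rho$. The sets are monotone in $s$ and the limit is continuous in $s$, so the convergence is locally uniform.

\textbf{(ii)} We follow the convergence of types argument for operator stable laws \cite{Sharpe}. For $r>0$, the invariance of $\rho$ gives $\rho(a_t^{-1}a_{tr}L_s,L_{rs})\to0$ for all $s$. By Lemma~\ref{lem:metric}(c), the maps $a_t^{-1}a_{tr}$ have a limit point $g$, and $gL_s=L_{rs}$ for all $s$. The pairs $(r,g)$ with this property form a closed subgroup of $(0,\infty)\times\Aff$ that projects onto the first factor. A surjective homomorphism of second countable Lie groups is surjective on Lie algebras. So the subgroup contains a one-parameter group $(r,g_r)_{r>0}$. The commuting affine maps $g_r$, $r\le1$, send $L_1$ into itself, and the Markov--Kakutani theorem gives them a common fixed point. With this point as origin, $g_r=r^E$ for some matrix $E$. \qed

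\subsubsection{Proof of Theorem~\ref{thm:upper}}

The proof uses three lemmas. Their constants depend only on $(E,K)$. Let $\mathfrak g$ be the Lie algebra of $\G$, and define
\[
\phi(g)=\sup_{1\le s\le2}\rho(gK_s,K_s),\qquad\Sy=\{g\in\G:\phi(g)=0\}.
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
The set $\Sy$ is a compact group, and $\sigma K_s=K_s$ for all $\sigma\in\Sy$ and all $s>0$. Every $g\in\G$ with $\phi(g)\le c$ can be written as $g=\sigma e^Y$, with $\sigma\in\Sy$, $Y\in\mathfrak g$ and $\|Y\|\le C\phi(g)$.
\end{lemma}

\begin{proof}
Since $\rho$ is an invariant metric, $\phi(gg')\le\phi(g)+\phi(g')$ and $\phi(g^{-1})=\phi(g)$. By Lemma~\ref{lem:metric}(c), $\phi$ is continuous and has compact sublevel sets. So $\Sy$ is a compact group, and $\phi(\sigma g)=\phi(g)$ for $\sigma\in\Sy$.

The affine symmetry group of $K$ is a compact matrix group. By Chevalley's theorem \cite[Ch.~3, \S4]{OV}, every such group is the zero set of a family of real polynomials in the matrix entries. For $\sigma\in\Sy$, the real analytic curve $s\mapsto s^{-E}\sigma s^E$ lies in this zero set when $1\le s\le2$, and hence for all $s>0$. This says that $\sigma K_s=K_s$.

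Let $\mathfrak m$ be a linear complement in $\mathfrak g$ of the Lie algebra of $\Sy$. By the closed subgroup theorem, there is $r>0$ with two properties. First, $e^Y\notin\Sy$ for $Y\in\mathfrak m$ with $0<\|Y\|\le2r$. Second, the set $\{\sigma e^Y:\sigma\in\Sy,\ Y\in\mathfrak m,\ \|Y\|<r\}$ is a neighborhood of $\Sy$. By compactness, this neighborhood contains $\{\phi\le c\}$ for some $c>0$, and
\[
c_1:=\min\{\phi(e^Y):Y\in\mathfrak m,\ r\le\|Y\|\le2r\}>0 .
\]
Let $g=\sigma e^Y$ with $Y\in\mathfrak m$ and $0<\|Y\|<r$. Put $N=\lceil r/\|Y\|\rceil$, so that $r\le N\|Y\|\le2r$. Subadditivity gives
\[
c_1\le\phi(e^{NY})\le N\phi(e^Y)\le\frac{2r}{\|Y\|}\,\phi(g).\qedhere
\]
\end{proof}

\begin{lemma}[Iteration]\label{lem:iterate}
Let $g\in\G$ satisfy $\sup_{1\le s\le2}\rho(gK_s,K_{2s})\le\eta\le c$. Then $g=2^E\sigma e^Y$ with $\sigma\in\Sy$ and $\|Y\|\le C\eta$. Moreover, for all $r\ge1$ and all integers $m\ge0$,
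\[
\rho(g^mK_r,K_{2^mr})\le C\,\eta\,\omega(2^mr).
\]
\end{lemma}

\begin{proof}
The hypothesis says that $\phi(2^{-E}g)\le\eta$, so Lemma~\ref{lem:rigid} gives the factorization. If $Y$ has linear part $W$ and translation part $y$, then $s^{-E}Ys^E$ has parts $s^{-E}Ws^E$ and $s^{-E}y$. For $s\ge1$ we have $\|s^{-E}\|\le C$, because $s^{-E}K\subset K$. If $\G=\Diag$, then $W$ commutes with $E$. In both cases $\|s^{-E}Ys^E\|\le C\kappa_\G(s)\|Y\|$. Since $2^E\sigma K_s=K_{2s}$ for \emph{every} $s$, Lemma~\ref{lem:metric}(c) gives, for $s\ge1$,
\[
\rho(gK_s,K_{2s})=\rho(e^YK_s,K_s)=\rho\big(\exp(s^{-E}Ys^E)K,K\big)\le C\eta\,\kappa_\G(s).
\]
Apply the triangle inequality along the bodies $g^{m-j}K_{2^jr}$, $0\le j\le m$, and use invariance:
\[
\rho(g^mK_r,K_{2^mr})\le\sum_{j=0}^{m-1}\rho(gK_{2^jr},K_{2^{j+1}r})\le C\eta\sum_{j=0}^{m-1}\kappa_\G(2^jr)\le C\eta\int_r^{2^mr}\kappa_\G(s)\frac{ds}s .\qedhere
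\]
\end{proof}

\begin{lemma}[Intermediate sample regions]\label{lem:emp}
In the setting of Theorem~\ref{thm:upper}, with probability at least $1-\delta$, we have $\rho(Q_{n,ts},aK_s)\le C\eps$ for all $1\le s\le4$.
\end{lemma}

\begin{proof}
We use the following inequality for rare events. It combines the maximal inequality of \cite{GK} (see \cite[Corollary~5.1]{CCK}) with the concentration inequality of \cite{Bousquet}. Let $\mathcal H$ be a suitably measurable class of sets of VC dimension $v$. Suppose that each set has probability at most $p$, and that all lie in one set of probability at most $\Gamma p$, where $\Gamma\ge e$. If $\log(\Gamma/\delta)\le np$, then with probability at least $1-\delta$, the empirical and true probabilities differ by at most $C_v\sqrt{p\log(\Gamma/\delta)/n}$, uniformly over $\mathcal H$.

To allow mass on hyperplanes, attach to each observation an independent variable $\xi$, uniform on $[0,1]$. Consider the sets
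\[
\{(x,\xi):\langle u,x\rangle>y\}\cup\{(x,\xi):\langle u,x\rangle=y,\ \xi\ge z\},\qquad\|u\|=1,\ y\in\R,\ z\in[0,1].
\]
They form a Borel parametrized class whose VC dimension is bounded in terms of $d$. For fixed $u$ they are nested, include all halfspaces with inner normal $u$, and take every probability in $(0,1)$.

Let $\mathcal H$ consist of those of probability at most $p=3/(2t)$. None of them contains a point with $x\in\inte Q_{t/2}$. Indeed, it would then contain a halfspace meeting $Q_{t/2}$, whose probability is at least $2/t$. So the inequality applies, and the deviation over $\mathcal H$ is at most $\eps_1/t$, where $\eps_1=C\sqrt{\log(\Gamma/\delta)/k}\le1/8$.

Every halfspace of probability at least $p$ contains a member of $\mathcal H$ of probability exactly $p$. Hence, for all halfspaces $H$,
\[
tP_n(H)\ge\min\{tP(H),3/2\}-\eps_1,\qquad\text{and}\qquad tP_n(H)\le tP(H)+\eps_1\ \text{ if }tP(H)\le3/2 .
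\]
For $1\le s\le4$ this gives $Q_{ts/(1+\eps_1s)}\subset Q_{n,ts}\subset Q_{ts/(1-\eps_1s)}$. The numbers $s/(1\pm\eps_1s)$ lie in $[1/2,8]$. By Lemma~\ref{lem:metric}(c), both bounding sets are therefore within $B(8)+C\eps_1$ of $aK_s$. Lemma~\ref{lem:metric}(b) completes the proof.
\end{proof}

\noindent\textbf{Main argument.} Work on the event of Lemma~\ref{lem:emp}. For every $g\in\G$, the triangle inequality and invariance give
\begin{equation}\label{eq:criterion}
\Big|M_t(g)-\sup_{1\le s\le2}\rho\big(a^{-1}ga\,K_s,K_{2s}\big)\Big|\le C\eps .
\end{equation}
The supremum vanishes for $g=a2^Ea^{-1}\in\G$, so $M_t(\widehat A)\le C\eps$. By \eqref{eq:criterion} again, Lemma~\ref{lem:iterate} applies to $a^{-1}\widehat Aa$ with $\eta=C\eps$. For $T=2^ms$ with $1\le s<2$, we obtain
\begin{equation}\label{eq:tomodel}
\rho(\widehat Q_{tT},aK_T)\le\rho(Q_{n,ts},aK_s)+\rho(\widehat A^{\,m}aK_s,aK_T)\le C\omega(T)\eps .
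\end{equation}
Adding $\rho(aK_T,Q_{tT})\le B(T)$ proves \eqref{eq:upper}. \qed

\subsubsection{Proof of Corollary~\ref{cor:ratio}}

The density is positive, so $w$ is bounded away from zero on $\ball$. Hence $2r_0\ball\subset K$ for some $r_0>0$.

We first show that a slab of width $h$ that misses $r_0\ball$ has $\nu$-mass at most $Ch$. This holds for its part inside $K$, where the density is bounded. The complement of $K$ is covered by the sets $2^{jE}(K_2\setminus K)$, $j\ge0$. The map $2^{-jE}$ has bounded norm, so it sends the slab to a slab of width at most $Ch$. By homogeneity, the $j$th set contributes at most $C2^{-j}h$, and the claim follows by summation.

Let $x\in K$ and $\|z\|\le h\le r_0$. Let $H\ni x+z$ be a halfspace with $0\notin H$ and $\nu(H)<1$. Then $H$ misses $K$. The halfspace $H+h\ball$ thus misses $r_0\ball$ and contains $x$, so its mass is at least $1$. Hence $\nu(H)\ge1-Ch$. For small $h$ this proves $K+h\ball\subset K_{e^{Ch}}$. Applying $s^E$ with $s=e^{-Ch}$ and changing $C$, we also get $K_{e^{-Ch}}+h\ball\subset K$.

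Compare support functions and use invariance. For small $h$, any convex body $L$ and any $s>0$,
\[
\rho(L,aK_s)\le h\quad\Longrightarrow\quad aK_{se^{-Ch}}\subset L\subset aK_{se^{Ch}} .
\]
Apply this to $\widehat Q_{ts}$ for $1\le s\le T$, using \eqref{eq:tomodel}, and to $Q_{ts}$ for $1/2\le s\le2T$. This gives \eqref{eq:sandwich}, and the bound on $\widehat D$ follows from its definition. \qed

\subsubsection{Proof of Corollary~\ref{cor:index}}

By the main argument above, $a^{-1}\widehat Aa=Fe^Y$, with $F$ in the compact set $2^E\Sy$ and $\|Y\|\le C\eps$. By Lemma~\ref{lem:rigid}, $2^E$ normalizes $\Sy$, so $F^m\in2^{mE}\Sy$ for all $m$. Apply the spectral radius formula to the exterior powers of the linear parts. Since $\Sy$ is compact, the eigenvalues of the linear part of $F$ have moduli $2^{\gamma_1},\dots,2^{\gamma_d}$. The ordered moduli are continuous functions of a matrix, and are locally Lipschitz where they are distinct. Both claims now follow from the compactness of $2^E\Sy$. \qed

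\subsection{Proofs of Results from Section~\ref{sec:lower}}

Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ is at most $\sqrt n\,\Hel(P,P')$. This gives Le Cam's two-point bound: if $n\Hel^2(P,P')\le1/4$ and $\rho(L,L')\ge2r$, then every estimator satisfies
\begin{equation}\label{eq:lecam}
P^{\otimes n}\big(\rho(\widetilde Q,L)\ge r\big)+P'^{\otimes n}\big(\rho(\widetilde Q,L')\ge r\big)\ge1/2 .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Construction.} Take $P_0$, with density $\min(\lambda,M)$, and the constants $r_1,t_0$ from Lemma~\ref{lem:P0}. Put $p=2t_0/t$, which is at most $1$ if $c$ is small. The measure $p\,(p^{-E})_\#P_0$ has density $\min(\lambda,Mp^{1+\tr E})$. Hence
\[
P_0=\Lambda+p\,(p^{-E})_\#P_0 ,
\]
where $\Lambda$ is a nonnegative measure carried by $p^{-E}(r_1\ball)$. We rotate the second part only. Let $\eta=c_0/\sqrt k$, with $c_0$ small, and $\theta=\eta/\kappa(1/p)$. If $c$ is small, then $t$ is large and Lemma~\ref{lem:rotate} applies to $K_{tT}$. Let $O$ be the rotation by the angle $\theta$ that it provides, and set
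\[
P_1=\Lambda+p\,(Op^{-E})_\#P_0,\qquad O_0=I,\qquad O_1=O .
\]
The matrix $g=p^EOp^{-E}$ has determinant $1$ and satisfies $\|g^{\pm1}-I\|\le\eta\le1/2$. Since $\Delta<1/2$, letting $N\to\infty$ in Lemma~\ref{lem:hellinger} gives $\Hel(P_0,g_\#P_0)\le C\eta$. By convexity,
\begin{equation}\label{eq:close}
\Hel^2(P_0,P_1)\le Cp\eta^2,\qquad\sup_A|P_0(A)-P_1(A)|\le Cp\eta .
\end{equation}

\textbf{(i)} The image of $P_1$ under $p^EO^{-1}$ is $pP_0$ plus a measure carried by $g^{-1}(r_1\ball)\subset\inte(2r_1\ball)$. Every halfspace meeting $2r_1\ball$ already has $pP_0$-mass at least $p/t_0=2/t$. So for $\tau\ge t/2$, the extra measure does not affect which halfspaces have mass below $1/\tau$. Therefore
\[
Q_\tau(P_1)=Op^{-E}Q_{p\tau}(P_0)=OK_\tau,\qquad\tau\ge t/2 .
\]
Also $\Lambda$ is carried by $\inte Q_{t/2}(P_1)$, so $\Gamma\le e+tp=e+2t_0$. The same holds for $P_0$, with $I$ in place of $O$.

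Let $2t_0\le\tau\le t/2$. Then $Q_\tau(P_0)=K_\tau$, and by \eqref{eq:close} the two depth functions differ by at most $C\eta/\tau$. Hence $Q_\tau(P_1)$ lies between $K_{\tau/(1+C\eta)}$ and $K_{\tau/(1-C\eta)}$, and Lemma~\ref{lem:metric} gives $\rho(Q_\tau(P_1),K_\tau)\le C\eta$. By Lemma~\ref{lem:metric}(c) and \eqref{eq:kappa}, we also have $\rho(K_\tau,OK_\tau)\le C\theta\kappa(\tau)\le C\eta$.

\textbf{(ii)} By \eqref{eq:close}, $n\Hel^2(P_0,P_1)\le Ck\eta^2\le1/4$ for small $c_0$. By Lemma~\ref{lem:rotate} and \eqref{eq:kappa},
\[
\rho(K_{tT},OK_{tT})\ge c\min\{1,\eta\,\kappa(tT)/\kappa(1/p)\}\ge c\min\{1,T^\Delta/\sqrt k\}.
\]
Now apply \eqref{eq:lecam}. \qed

\subsubsection{Proof of Theorem~\ref{thm:ae}}

Put $I_n=n\int_1^n\kappa(s)^2s^{-2}ds$. By \eqref{eq:kappa}, $I_n$ is of order $n$, $\kappa(n)^2\log n$ or $\kappa(n)^2$, according as $\Delta<1/2$, $\Delta=1/2$ or $\Delta>1/2$. It thus suffices to prove $\kappa(\tau_n)=o(\sqrt{I_n})$. Suppose instead that $\kappa(\tau_n)\ge c\sqrt{I_n}$ along a subsequence, to which we restrict $n$.

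By Proposition~\ref{prop:shape}, $\tau^{-E}Q_\tau\to K$. So Lemma~\ref{lem:rotate} applies to $Q_{\tau_n}$ for large $n$. Let $R_n$ be the rotation it provides for the angle $c_0/\sqrt{I_n}$. Then $R_n\to I$, and $\rho(Q_{\tau_n},R_nQ_{\tau_n})\ge2r$ for some $r>0$ depending on $c_0$ but not on $n$. Lemma~\ref{lem:hellinger} with $N=\ell n$ gives
\[
n\Hel^2(P,(R_n)_\#P)\le C_\ell\,c_0^2+C/\ell .
\]
This is at most $1/4$ if we choose $\ell$ large and then $c_0$ small.

Both bounds are unchanged when the two laws are rotated by the same $O$. Let $e_n(O)$ be the probability under $O_\#P$ that $\rho(\widetilde Q_n,OQ_{\tau_n})\ge r$. By \eqref{eq:lecam},
\[
e_n(O)+e_n(OR_n)\ge1/2\qquad\text{for all }O\in SO(d).
\]
We conclude as in Le Cam's theorem on superefficiency \cite[Section~8.6]{vdV}. Let $S=\{O:e_n(O)\to0\}$, and write $|\cdot|$ for Haar measure. Integrating over $S\cap SR_n^{-1}$ gives
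\[
\tfrac12\,|S\cap SR_n^{-1}|\le2\int_Se_n(O)\,dO .
\]
The right side tends to $0$ by dominated convergence. The left side tends to $|S|/2$, because translation is continuous in $L^1$. So $|S|=0$, contrary to the hypothesis.

Finally, a rotation equivariant estimator that is consistent at $P$ is consistent at every $O_\#P$. \qed

\subsubsection{Proof of Theorem~\ref{thm:horizon}}

\textbf{(i) and (iii).} Let $a$ be as in \eqref{eq:hall}. At any large level $t\le\bar t$, apply Lemma~\ref{lem:emp} with $k=n/t$, $\delta=1/n$ and the map $at^E$. With probability at least $1-1/n$,
\begin{equation}\label{eq:level}
\sup_{1\le s\le4}\rho(Q_{n,ts},aK_{ts})\le C\big(\sqrt{(t/n)\log n}+t^{-\beta}\big).
\end{equation}
Taking $t=\tau_n$ settles the case $\tau_n<\bar t$.

Suppose that $\tau_n\ge\bar t$. For large $n$ this forces $b\ge1$, so in case (i) we have $b<(1+\beta/\Delta)/(1+2\beta)$. Let $t_*$ be a grid point with $t_*\asymp n^{1/(1+2\beta)}$. With probability $1-O(n^{-1}\log n)$, the bound \eqref{eq:level} holds at all grid points $t\ge t_*$. At these points its right side is at most $C\sqrt{(t/n)\log n}$.

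On this event, \eqref{eq:criterion} shows that $g=a2^Ea^{-1}$ passes the test of Algorithm~\ref{alg:adapt} at all these points, once $n$ is large. Hence $\widehat t\le t_*$, and $\widehat A$ passes the test at $t_*$. By \eqref{eq:criterion} again, Lemma~\ref{lem:iterate} applies to $(at_*^E)^{-1}\widehat A\,(at_*^E)$ with $\eta=C\sqrt{t_*/n}\,\log n$. Write $\tau_n=2^m\bar ts$, use that lemma with $r=\bar ts/t_*$, and use \eqref{eq:level} at $\bar t$. This gives
\[
\rho(\widehat Q_{\tau_n},Q_{\tau_n})\le C(\log n)^{-3/2}+C\,\omega(n^b/t_*)\,n^{-\beta/(1+2\beta)}\log n+C_0\tau_n^{-\beta}.
\]
For $\G=\Diag$, the factor $\omega(n^b/t_*)$ is $O(\log n)$, and the bound tends to $0$. For $\G=\Aff$, the middle term is a power of $\log n$ times $n$ raised to the power
\[
\Delta\Big(b-\frac1{1+2\beta}\Big)-\frac\beta{1+2\beta}<0 .
\]
All constants are uniform over $\mathcal P_\G$.

\textbf{(ii)} If $0<\Delta<1/2$, apply Theorem~\ref{thm:lower} with $k=n^{2\beta/(1+2\beta)}$ and $T=n^b/t$. Since $k^{-1/2}=t^{-\beta}$, both laws belong to $\mathcal P_\Aff$ for large $C_0$. Since $b>b^*$, we have $T^\Delta\ge\sqrt k$, and the error is at least $c$ with probability at least $1/4$.

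If $\Delta\ge1/2$, then $b>1$. All rotations of the law $P_0$ of Lemma~\ref{lem:P0} belong to $\mathcal P_\Aff$ for large $C_0$, and Theorem~\ref{thm:ae} applies. \qed

\subsection{Proof of Theorem~\ref{thm:standard}}

All limits below are in probability and uniform in $\tau\in J_n$.

\textbf{Step 1: boxes.} Let $V_i=v(X_i)$, $Z_i=v(X_i^{(\tau)})/\tau$ and $\widehat\mu_\tau=k^{-1}\sum_i\delta_{Z_i}$. We obtain $Z_{ij}$ from $V_{ij}/t$ by applying in turn the two nondecreasing maps
\[
z\mapsto\frac1t\,\psi\Big(\frac{\#\{l:V_{lj}\le tz\}}{n+1}\Big),\qquad z\mapsto\frac1\tau\,v_j\big(\widetilde U_j(\tau z)\big).
\]
Both converge to the identity at every $z\ne0$. For the first, the number of $V_{lj}$ beyond $tz$ is binomial with mean asymptotic to $k/|z|$. For the second, this is \eqref{eq:margins}. By monotonicity, both maps and their composition converge locally uniformly on $\R$.

Let $A$ be a box bounded away from the origin, possibly unbounded, or the complement of a cube centered at the origin. Its boundary is $\mu$-null, so Chebyshev's inequality gives $k^{-1}\#\{i:V_i/t\in A\}\to\mu(A)$. Comparing $A$ with slightly smaller and larger sets of the same kind, we get $\widehat\mu_\tau(A)\to\mu(A)$. In particular, the points with an infinite coordinate have vanishing $\widehat\mu_\tau$-mass. Also $\mu_\tau(A)\to\mu(A)$.

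\textbf{Step 2: halfspaces.} Let $H$ be a halfspace, and let $\sigma\in\{\pm1\}^d$ be the sign vector of its inner normal, with zeros counted as $+1$. The set
\[
S=\{z\in\R^d:(U_1(\tau z_1),\dots,U_d(\tau z_d))\in H\}
\]
is increasing in each $\sigma_jz_j$, whatever the margins. We have $\tau P(H)=\mu_\tau(S)$. We also have $tP_n^{(\tau)}(H)=\widehat\mu_\tau(S)$, up to the mass of the points with an infinite coordinate.

The limit $\mu$ is homogeneous of order $-1$ and charges every orthant. So there is $r>0$ such that each corner $\{z:\sigma_jz_j\ge r\text{ for all }j\}$ has $\mu$-mass above $2$. If $S$ meets $[-r,r]^d$, it contains one of these $2^d$ corners. By Step~1, with probability tending to one, $\tau P(H)$ and $tP_n^{(\tau)}(H)$ both exceed $2$ for all such $H$.

Suppose now that $S$ misses $[-r,r]^d$. Take a large multiple $R$ of $r$. Divide $(-R,R]^d$ into $N^d$ congruent half-open cubes, such that $(-r,r]^d$ is a union of them. Call a cube mixed if it meets both $S$ and its complement. If a cube meets $S$, the next cube in the direction $\sigma$ lies inside $S$. So each of the at most $dN^{d-1}$ diagonal chains of cubes contains at most one mixed cube.

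The mixed cubes therefore have total volume at most $d(2R)^d/N$, and they lie outside $(-r,r]^d$, where $\mu$ is finite. By absolute continuity, their $\mu$-mass tends to $0$ as $N\to\infty$, uniformly in $S$. Apply Step~1 to the finitely many cubes outside $(-r,r]^d$ and to the complement of $(-R,R]^d$. Let $n$, then $N$, then $R$ tend to infinity. Together with the previous case, this yields
\[
\sup_{\tau\in J_n}\ \sup_H\big|\min\{2,tP_n^{(\tau)}(H)\}-\min\{2,\tau P(H)\}\big|\to0 .
\]

\textbf{Step 3: depth.} Taking infima over $H\ni x$, we see that $\min\{2,tD(x;P_n^{(\tau)})\}-\min\{2,\tau D(x;P)\}$ tends to $0$ uniformly in $x$ and $\tau$. Since $\widetilde Q_\tau=\{x:tD(x;P_n^{(\tau)})\ge1\}$, both inclusions follow. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[The metric $\rho$]\label{lem:metric}
Let $K$ be a convex body.
\begin{enumerate}[label=(\alph*),nosep]
\item The function $\rho$ is an affine invariant metric on convex bodies. When either is small, $\rho(K,L)$ and the Hausdorff distance between $K$ and $L$ agree up to constants depending on $K$.
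\item If $L_-\subset L\subset L_+$ are convex bodies and $\rho(K,L_\pm)\le\eta\le1/4$, then $\rho(K,L)\le2\eta$.
\item The sets $\{g\in\Aff:\rho(gK,K)\le r\}$ are compact. Moreover $\rho(e^YK,K)\le C_K\|Y\|$ for all $Y$ in the Lie algebra of $\Aff$. In particular, $\rho(s^EK,s'^EK)\le C|\log(s/s')|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Invariance is clear. In each direction, the width of $L$ lies between $1-2\rho_0(K,L)$ and $1+2\rho_0(K,L)$ times that of $K$. The upper bound gives
\[
1+2\rho_0(K,L')\le(1+2\rho_0(K,L))(1+2\rho_0(L,L')),
\]
and hence the triangle inequality. The lower bound gives $1+2\rho_0(L,K)\le(1-2\rho_0(K,L))^{-1}$ when $\rho_0(K,L)<1/2$. The comparison with the Hausdorff distance follows, since the widths of $K$ are bounded above and below.

(b) Support functions are monotone, so $2\rho_0(K,L)\le e^\eta-1$. The last inequality in (a) gives $\rho(K,L)\le-\log(2-e^\eta)\le2\eta$.

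(c) If $\rho(gK,K)\le r$, then $gK$ and $g^{-1}K$ lie in a fixed bounded set. Since $K$ has interior points, $g$ and $g^{-1}$ are bounded. For large $N$, (a) gives $\rho(e^YK,K)\le N\rho(e^{Y/N}K,K)\le C_K\|Y\|$.
\end{proof}

For a convex body $L$, let $\Sigma_L$ be the covariance matrix of the uniform law on $L$, and let $\ecc(L)$ be the square root of its condition number.

\begin{lemma}[Rotating an elongated body]\label{lem:rotate}
If $\ecc(L)\ge2$ and $0<\theta\le1$, there is a rotation $O$ by the angle $\theta$ in a plane such that $\rho(L,OL)\ge c_d\min\{1,\theta\ecc(L)\}$. Moreover $\ecc(\tau^EL)\asymp\kappa(\tau)$, uniformly in $\tau\ge1$ and in $L$ near a fixed convex body.
\end{lemma}

\begin{proof}
Rotate in the plane spanned by eigenvectors of $\Sigma_L$ for its largest and smallest eigenvalues. In an eigenbasis, the covariance matrix of $\Sigma_L^{-1/2}OL$ has an off-diagonal entry of absolute value
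\[
\sin\theta\cos\theta\,\big(\ecc(L)-1/\ecc(L)\big)\ge\theta\ecc(L)/3 .
\]
The body $\Sigma_L^{-1/2}L$ has identity covariance, so it lies between two balls whose radii depend only on $d$. If another body is within $\rho$-distance $\eta\le c_d$ of it, their symmetric difference has volume at most $C_d\eta$. The covariance matrix of that body is then within $C_d\eta$ of the identity. This proves the first claim. The second follows from $\Sigma_{\tau^EL}=\tau^E\Sigma_L(\tau^E)^\top$.
\end{proof}

\begin{lemma}[Hellinger distance]\label{lem:hellinger}
Let $P$ satisfy Assumption~\ref{as:smooth}, and let $g$ be a matrix with $\det g=1$ and $\|g^{\pm1}-I\|\le\eta$. Then for all $N\ge2$,
\[
\Hel^2(P,g_\#P)\le C\eta^2\int_1^N\frac{\kappa(s)^2}{s^2}\,ds+\frac CN .
\]
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:hel}
\Hel^2(P,g_\#P)\le C\,\EE\min\{1,\eta^2\kappa(R)^2\}
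\end{equation}
for a variable $R\ge1$ with $\PP(R>s)\le C/s$. The claim then follows by separating the event $\{R>N\}$ and splitting $[1,N]$ into dyadic intervals.

Under (S1), take $R=r(X)$. Then $\PP(R>s)\le\PP(\|s^{-E}X\|>1)\le C/s$. Let $G=\{x:\eta\kappa(r(x))\le1/2\}$. For $x\in G$ we can write $g^{\pm1}x=x+r(x)^Ez$ with $\|z\|\le\eta\kappa(r(x))$, so
\[
\big(\sqrt{f(g^{\pm1}x)}-\sqrt{f(x)}\big)^2\le C\eta^2\kappa(r(x))^2f(x).
\]
Now $\Hel^2(P,g_\#P)=\int(\sqrt{f(gx)}-\sqrt{f(x)})^2dx$. Use the bound above where $x\in G$, and use it after the substitution $y=gx$ where $gx\in G$. The rest of the integral is at most $2P(G^c)$. This proves \eqref{eq:hel}.

Under (S2), take for $R$ the Pareto variable, and let $\zeta^2$ be the density of $Z$. If $\det W=1$ and $\|W-I\|\le1/2$, the squared Hellinger distance between the laws of $Z$ and $WZ$ is $\int(\zeta(Wz)-\zeta(z))^2dz\le C\|W-I\|^2$. Condition on $R$ and take $W=R^{-E}gR^E$. The joint convexity of $\Hel^2$ gives \eqref{eq:hel}.
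\end{proof}

\begin{lemma}[A law with exactly self-similar regions]\label{lem:P0}
Let $\nu$ be a smooth limit with density $\lambda$. For some $M>0$, the function $\min(\lambda,M)$ is the density of a law $P_0$, and $P_0$ satisfies Assumption~\ref{as:smooth} with (S1). There are $r_1,t_0$ such that $\{\lambda\ge M\}\subset r_1\ball$, every halfspace meeting $2r_1\ball$ has $P_0$-mass at least $1/t_0$, and $Q_\tau(P_0)=K_\tau$ for all $\tau\ge t_0$.
\end{lemma}

\begin{proof}
We have $\lambda(s^Ex)=s^{-1-\tr E}\lambda(x)$, so $\lambda$ tends to $\infty$ at the origin and to $0$ at infinity. The integral of $\min(\lambda,M)$ is finite and continuous in $M$, and ranges from $0$ to $\infty$. This gives $M$ and $r_1$. With $a_t=t^E$, the measure $\nu_t$ has density $\min(\lambda,Mt^{1+\tr E})$, so Assumption~\ref{as:rv} holds.

Let $f=\min(\lambda,M)$. If $r=r(x)>1$, then $x=r^Ey$ with $\|y\|=1$, and
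\[
\log f(x+r^Ez)=\min\{\log\lambda(y+z)-(1+\tr E)\log r,\ \log M\}.
\]
This is Lipschitz in $z$ on $\{\|z\|\le1/2\}$, uniformly in $x$. If $r(x)=1$, then $\|x\|\le1$, and $\log f$ is Lipschitz on $2\ball$. So (S1) holds.

The constant $t_0$ exists because $f$ is positive and continuous. Let $\tau\ge t_0$. If $P_0(H)<1/\tau$, then $H$ misses $2r_1\ball$, so $0\notin H$ and $\nu(H)=P_0(H)$. Conversely, if $0\notin H$ and $\nu(H)<1/\tau$, then $P_0(H)\le\nu(H)<1/\tau$. Hence $Q_\tau(P_0)=\{w\ge1/\tau\}=K_\tau$.
\end{proof}

\end{document}
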